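# A Short Proof of the Comparison Theorem for the AOR Method with a Generalised Hadjidimos Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Li showed that, for an irreducible nonsingular $M$-matrix with unit diagonal and $0\le r\le w\le 1$ ($w\ne0$, $r\ne1$), a generalised Hadjidimos preconditioner with admissible parameters does not increase the spectral radius of the AOR iteration matrix. A short self-contained proof is given, which uses no eigenvectors and needs neither irreducibility nor $r\neq1$. The same elementary lemma gives their Jacobi and Gauss-Seidel comparisons. It also gives the convergence of their method for the linear complementarity problem, when $f_1>0$ and the relaxation parameters lie in the usual range.

**AMS subject classifications:** 65F10, 65F08, 90C33

**Key words:** Linear complementarity problem, generalised Hadjidimos preconditioner, PGAOR, comparison theorem, M-matrix.

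---

## 1. Introduction

A classical iteration for the linear system

$$Ax=b$$

can often be accelerated by first eliminating some entries of $A$. Milaszewicz [9] eliminated the first column below the diagonal, and Hadjidimos *et al.* [4] allowed this elimination to be partial. Liu and Li [7] introduced the **generalised Hadjidimos preconditioner**

$$P=I+S,\qquad S=\begin{pmatrix}0&0&\cdots&0\\ -\gamma_2a_{21}-\beta_2&0&\cdots&0\\ \vdots&\vdots&&\vdots\\ -\gamma_na_{n1}-\beta_n&0&\cdots&0\end{pmatrix},\tag{1.1}$$

whose parameters we call admissible if

$$0\le\gamma_i\le1,\qquad -\gamma_ia_{i1}+a_{i1}\le\beta_i\le-\gamma_ia_{i1},\qquad i=2,\cdots,n.\tag{1.2}$$

They used it to construct a preconditioned generalised AOR method (PGAOR) for the linear complementarity problem $LCP(A,f)$, which asks for $z\in R^n$ with

$$z\ge0,\qquad Az-f\ge0,\qquad z^\top(Az-f)=0.\tag{1.3}$$

Other preconditioners for (1.3) were studied later in Refs. [3,8].

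The main theorem of Liu and Li [7, Theorem 4.2] concerns an irreducible nonsingular $M$-matrix $A$ with unit diagonal. It states that, under (1.2) and for $0\le r\le w\le1$ ($w\ne0$, $r\ne1$), the AOR iteration matrix of $PA$ has spectral radius at most that of the AOR iteration matrix of $A$, and that both radii are less than one.

This inequality is also contained in a theorem of Wang and Song [14] on general nonnegative preconditioners. The closest earlier proof known to us is that of Song [12, Theorems 3.1 and 3.2]. Like Ref. [7], it applies the preconditioned iteration matrix to a Perron vector of the original one. That vector must be shown to be strictly positive, and reducible matrices are reached by perturbation. Another route, used for a related inequality in Ref. [10], invokes a comparison theorem for weak regular splittings [15].

Only the proof is offered as new in this paper. If $M-N$ and $\tilde M-\tilde N$ denote the two AOR splittings, it rests on the entrywise inequality

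$$\lambda\tilde M-\tilde N\ \ge\ P(\lambda M-N),\qquad 0<\lambda\le1.$$

Any positive vector that certifies $\rho(M^{-1}N)<\lambda$ therefore certifies $\rho(\tilde M^{-1}\tilde N)<\lambda$ too. The certificate criterion (Lemma 2.1) is classical [2,13], and the underlying bound $\tilde M\le PM$ can also be read from the expansion in Ref. [12, Lemma 3.2]. Perron-Frobenius theory has been avoided in other results on splittings by Alefeld [1] and by Seidman *et al.* [11].

Section 2 contains two elementary lemmas and the algorithm, and Section 3 treats convergence. The main theorem is proved in Section 4, independently of Section 3. An example in Section 5 explains how we read three points in Ref. [7], and Section 6 concludes.

## 2. Preliminaries and the PGAOR

Inequalities and absolute values are entrywise, and $x>0$ means that every entry of $x$ is positive. We write $e=(1,\cdots,1)^\top$ and $(x_+)_i=\max\{0,x_i\}$. A $Z$-matrix has nonpositive off-diagonal entries, and an $M$-matrix is a nonsingular $Z$-matrix with nonnegative inverse. A splitting $M-N$ is regular if $M^{-1}\ge0$ and $N\ge0$.

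Two simple facts are used without further comment. A nonsingular nonnegative matrix has no zero row, so it maps positive vectors to positive vectors. A lower triangular $Z$-matrix with positive diagonal has a nonnegative inverse, by forward substitution.

**Lemma 2.1.** *Let $M^{-1}\ge0$, $N\ge0$ and $\lambda>0$. Then $\rho(M^{-1}N)<\lambda$ if and only if $(\lambda M-N)x>0$ for some $x>0$.*

*Proof.* Put $T=M^{-1}N\ge0$. If $\rho(T)<\lambda$, then

$$x=(\lambda I-T)^{-1}M^{-1}e=\sum_{k\ge0}\lambda^{-k-1}T^kM^{-1}e>0,$$

and $(\lambda M-N)x=e$. Conversely, multiplying $(\lambda M-N)x>0$ by $M^{-1}$ gives $Tx<\lambda x$. With $X=\operatorname{diag}(x)$, this says that $\|X^{-1}TX\|_\infty<\lambda$, so $\rho(T)<\lambda$. □

As in Ref. [7], $A=I-L-U$ is from now on an $M$-matrix with unit diagonal, where $L,U\ge0$ are strictly lower and strictly upper triangular. We write

$$\tilde A=PA=\tilde D-\tilde L-\tilde U,\qquad \tilde f=Pf,$$

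with $\tilde D$ diagonal and $\tilde L,\tilde U$ strictly lower and strictly upper triangular. The bounds on $\beta_i$ in (1.2) say exactly that $0\le S\le L$. Moreover $SL=0$, because $S$ vanishes outside its first column and the first row of $L$ is zero.

**Lemma 2.2.** *Assume (1.2). Then $u=A^{-1}e$ satisfies $u>0$, $Au>0$ and $\tilde Au>0$, and*

$$\tilde L\ge L-S\ge0,\qquad \tilde U\ge0,\qquad 0<\tilde a_{ii}\le1\quad(i=1,\cdots,n).$$

*Proof.* We have $u>0$, $Au=e$ and $\tilde Au=Pe\ge e$. Since $SL=0$,

$$\tilde A=I-(L-S)-U-SU\le I-(L-S)-U,$$

which gives the bounds on $\tilde L$ and $\tilde U$, and $\tilde a_{ii}\le1$. Finally, $\tilde a_{ii}u_i\ge(\tilde Au)_i>0$. □

Let $\Omega=\operatorname{diag}(\omega_1,\cdots,\omega_n)$ with $\omega_i>0$, and let $\alpha$ be real.

**Algorithm 2.1.** PGAOR [7]

1) Choose $z^0\in R^n$.
2) For $k=0,1,\cdots$, compute the entries of $z^{k+1}$ in increasing order from

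$$z^{k+1}=\Big(z^k-\Omega\tilde D^{-1}\big[\tilde Az^k-\tilde f-\alpha\tilde L(z^{k+1}-z^k)\big]\Big)_+.\tag{2.1}$$

The formula printed in Ref. [7] has the opposite signs before $\tilde f$ and $\tilde L$. The signs in (2.1) are those that agree with problem (1.3) and with the AOR matrices compared there (see also Section 5).

## 3. Convergence Analysis

We keep the assumption $f_1>0$ made in Ref. [7, Section 3]. The next lemma and its argument follow Refs. [5,7].

**Lemma 3.1.** *If $f_1>0$, then $LCP(A,f)$ and $LCP(\tilde A,\tilde f)$ have the same solutions.*

*Proof.* The two problems have the same first row. A solution $z$ of either satisfies $z_1\ge(Az)_1\ge f_1>0$, so $(Az-f)_1=0$ by complementarity. Hence $S(Az-f)=0$ and $\tilde Az-\tilde f=Az-f$, so $z$ solves both. □

The following is Theorem 3.1 of Ref. [7], without its hypothesis of diagonal dominance. The range of $\alpha$ and $\omega_i$, implicit there, comes from Ref. [6]. The proof is the standard weighted maximum norm argument.

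**Theorem 3.1.** *Let $A$ be an $M$-matrix with unit diagonal, and assume (1.2) and $f_1>0$. Put $\tilde J=\tilde D^{-1}(\tilde L+\tilde U)$. If $0\le\alpha\le1$ and $0<\omega_i<2/[1+\rho(\tilde J)]$ for all $i$, then $LCP(A,f)$ has a unique solution, and Algorithm 2.1 converges to it from every $z^0$.*

*Proof.* Since $\tilde Au>0$, Lemma 2.1 gives $\rho(\tilde J)<1$. Choose $\theta\in(\rho(\tilde J),1)$ with $\omega_i(1+\theta)<2$ for all $i$, so that

$$q=\max_i\{|1-\omega_i|+\omega_i\theta\}<1.$$

By Lemma 2.1, there is $x>0$ with $(\tilde L+\tilde U)x<\theta\tilde Dx$. Let $\|v\|=\max_i|v_i|/x_i$, and let $\Phi$ be the map $z^k\mapsto z^{k+1}$.

Given $y,z\in R^n$, put $\delta=\|y-z\|$ and $d=|\Phi(y)-\Phi(z)|$. Since $|a_+-b_+|\le|a-b|$, (2.1) yields

$$d\le\delta|I-\Omega|x+\Omega\tilde D^{-1}\big[\alpha\tilde Ld+(1-\alpha)\delta\tilde Lx+\delta\tilde Ux\big].$$

If $d_j\le\delta x_j$ for all $j<i$, then row $i$ gives $d_i\le q\delta x_i$. By induction on $i$, we have $\|d\|\le q\delta$. Thus $\Phi$ is a contraction, and its iterates converge to its unique fixed point.

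The fixed points of $\Phi$ are the solutions of $z=(z-\Omega\tilde D^{-1}(\tilde Az-\tilde f))_+$, which are the solutions of $LCP(\tilde A,\tilde f)$. Lemma 3.1 completes the proof. □

## 4. Comparison Theorem

All of the spectral comparisons come from the following lemma.

**Lemma 4.1.** *Let $Q\ge I$, and let $Cu>0$ for some $u>0$. If $C=M-N$ and $QC=\tilde M-\tilde N$ are regular splittings with $\tilde M\le QM$, then*

$$\rho(\tilde M^{-1}\tilde N)\le\rho(M^{-1}N)<1.$$

*Proof.* Lemma 2.1 with $\lambda=1$ and $x=u$ gives $\rho(M^{-1}N)<1$. For any $\lambda$ with $\rho(M^{-1}N)<\lambda<1$, the same lemma provides $x>0$ with $(\lambda M-N)x>0$. Then

$$(\lambda\tilde M-\tilde N)x=QCx-(1-\lambda)\tilde Mx\ \ge\ QCx-(1-\lambda)QMx=Q(\lambda M-N)x>0,\tag{4.1}$$

so $\rho(\tilde M^{-1}\tilde N)<\lambda$ by Lemma 2.1. Now let $\lambda$ decrease to $\rho(M^{-1}N)$. □

The main theorem [7, Theorem 4.2] follows, with the hypotheses of irreducibility and $r\ne1$ removed.

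**Theorem 4.1.** *Let $A$ be an $M$-matrix with unit diagonal, and assume (1.2). If $0\le r\le w\le1$ and $w\ne0$, then*

$$\rho(\tilde L_{r,w})\le\rho(L_{r,w})<1,\tag{4.2}$$

*where*

$$\begin{aligned}\tilde L_{r,w}&=(\tilde D-r\tilde L)^{-1}\big[(1-w)\tilde D+(w-r)\tilde L+w\tilde U\big],\\ L_{r,w}&=(I-rL)^{-1}\big[(1-w)I+(w-r)L+wU\big].\end{aligned}$$

*Proof.* Put $M=I-rL$ and $\tilde M=\tilde D-r\tilde L$, and let $N$ and $\tilde N$ be the corresponding matrices in square brackets. By Lemma 2.2, $wA=M-N$ and $P(wA)=\tilde M-\tilde N$ are regular splittings, and

$$\tilde M\le I-r(L-S)\le I-rL+S=PM.$$

Apply Lemma 4.1 with $C=wA$ and $Q=P$. □

Taking $r=0$ and $w=1$ gives $\rho(\tilde J)\le\rho(L+U)$. Hence Theorem 3.1 also covers the range $0<\omega_i<2/[1+\rho(L+U)]$ of the unpreconditioned method.

**Remark 4.1.** The only spectral facts used in proving (4.2) are the convergence of the Neumann series and the bound $\rho(T)\le\|T\|_\infty$. The saving over Ref. [12] comes from taking $\lambda$ strictly above the spectral radius, where a strictly positive test vector is given by a formula. This removes the Perron-Frobenius theorem, the positivity lemma for the eigenvector [12, Lemma 2.8], the expansion of the residual [12, Lemma 3.2], and the perturbation of reducible matrices. Ref. [12] also proves strict and Stein-Rosenberg type comparisons, which are not considered here.

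**Remark 4.2.** The saving does not depend on the special form (1.1). Let $P=(p_{ik})\ge I$ be any matrix for which $PA$ is a $Z$-matrix, as in Refs. [12,14], and let $r,w$ be as in Theorem 4.1. Again $PAu>0$, so $PA$ has positive diagonal and both splittings are regular. In (4.1) we need only $\tilde Mx\le PMx$, and we know that $\lambda Mx>Nx\ge0$. Put $c_{ij}=r,1,0$ for $j<i$, $j=i$, $j>i$ respectively. Then

$$(\tilde Mx)_i=\sum_kp_{ik}\sum_jc_{ij}a_{kj}x_j,\qquad (Mx)_k=\sum_jc_{kj}a_{kj}x_j.$$

For $k\le i$, the inner sum on the left is at most $(Mx)_k$ term by term, since $c_{ik}\le c_{kk}$ and $c_{ij}\ge c_{kj}$ for $j\ne k$. For $k>i$, it is at most $0<(Mx)_k$. Thus $\tilde Mx\le PMx$, and (4.2) holds for this $P$ too.

We return to the preconditioner (1.1). The Jacobi and Gauss-Seidel type matrices in Theorem 4.1 of Ref. [7] are

$$\begin{aligned}B&=L+U,& B'&=I-\tilde A,& B''&=\tilde D^{-1}(\tilde L+\tilde U),\\ H&=(I-L)^{-1}U,& H'&=(I-\tilde L)^{-1}(I-\tilde D+\tilde U),& H''&=(\tilde D-\tilde L)^{-1}\tilde U.\end{aligned}$$

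**Corollary 4.1.** *Let $A$ be an $M$-matrix with unit diagonal, and assume (1.2). Then*

$$\rho(B'')\le\rho(B')<1,\qquad \rho(H'')\le\rho(H')\le\rho(H)\le\rho(B)<1,$$

$$\rho(H'')\le\rho(B''),\qquad \rho(H')\le\rho(B').$$

*Moreover, $B'y\le By$ whenever $Ay\ge0$. This includes $y=A^{-1}e>0$ and every $y\ge0$ with $By=\rho(B)y$.*

*Proof.* The matrices $B,H$ come from the splittings of $A$ with first terms $I$, $I-L$. The matrices $B',B'',H',H''$ come from the splittings of $\tilde A$ with first terms $I$, $\tilde D$, $I-\tilde L$, $\tilde D-\tilde L$. By Lemma 2.2, all six splittings are regular, and

$$I-L\le I,\qquad \tilde D-\tilde L\le\tilde D\le I,\qquad \tilde D-\tilde L\le I-\tilde L\le I,\qquad I-\tilde L\le P(I-L).$$

Apply Lemma 4.1 with $(C,Q)=(A,I)$ to the first relation, with $(\tilde A,I)$ to the two chains, and with $(A,P)$ to the last relation. This gives all the spectral inequalities.

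Finally, $By-B'y=SAy$, and $By=\rho(B)y$ implies $Ay=(1-\rho(B))y$. □

## 5. An Example

**Example 5.1.** Take $n=2$, $\gamma_2=1$, $\beta_2=0$ and

$$A=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix},\qquad\text{so that}\qquad \tilde A=\begin{pmatrix}1&-1/2\\0&3/4\end{pmatrix}.$$

Then $\rho(L_{0,1})=1/2$ and $\rho(\tilde L_{0,1})=0$, in agreement with Theorem 4.1. The example also accounts for our reading of three points in Ref. [7], none of which affects the main theorem.

1) For $f=e$, the solution of (1.3) is $2e$. With the signs printed in Ref. [7], the iteration started at $0$ stays at $0$, so a correction such as (2.1) is needed.

2) For $f=(-2,1)^\top$, the solution of $LCP(A,f)$ is $(0,1)^\top$, whereas that of $LCP(\tilde A,\tilde f)$ is $0$. Hence $f_1>0$ cannot simply be dropped from Theorem 3.1.

3) For $y=(0,1)^\top$, we have $By=(1/2,0)^\top$ and $B'y=(1/2,1/4)^\top$. Hence $B'y\le By$ does not hold for every $y\ge0$. Ref. [7] proves it for the Perron vector of $B$, a case included in Corollary 4.1.

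## 6. Conclusion

For an $M$-matrix with unit diagonal, admissible preconditioner parameters and $0\le r\le w\le1$ with $w\neq0$, the AOR comparison theorem of Liu and Li reduces to the bound $\tilde M\le PM$ and the single line (4.1). The same line yields their Jacobi and Gauss-Seidel comparisons. The positive vector of Lemma 2.1 also supplies a norm in which the PGAOR is a contraction, under the hypotheses of Theorem 3.1.
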